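\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\m}{\mathbf}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\Del}{\mathbf{\Delta}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The Worst-Case Price of Causality in Remote Vector Gaussian Source Coding with Covariance Distortion Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal test channel for remote vector Gaussian source coding with decoder side information and a covariance distortion constraint acts on the whole observation vector at once. We determine how much rate can be lost if the $n$-dimensional source must instead be encoded and reconstructed causally, in $T$ stages. We assume a nondegenerate source for which later observations do not improve the estimate of earlier entries, and side information that is available from the start. If $R$ is the noncausal rate-distortion function, we show that the causal one is at most $R+n\,g(R/n)$, for an explicit function $g$ which tends to $0$ at low rate and to half a bit at high rate. It is also at most $\kappa_T^2R$, where $\kappa_T$ is the norm of triangular truncation on $T\times T$ matrices. Neither bound can be improved. For every source with an invertible regression matrix, suitable constraints approach the factor $\kappa_T^2$. If in addition $T=n$, then at every rate per dimension some constraint attains the first bound up to a constant independent of $n$. The factor $\kappa_T^2$ is also the exact worst case over sources for the mean-squared error.
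\end{abstract}

\section{Introduction}

\subsection{Notation and Problem Statement}
Let $\m x\in\mathbb R^n$, $\m y$ and $\m z$ be zero-mean jointly Gaussian vectors. They represent a source, its observation at the encoder, and side information at the decoder. As in \cite{Zahedi}, we write
\begin{equation}
\m x=\m{Cy}+\m{Gz}+\m n_0,\qquad E[\m y|\m z]=\m{\Gamma z},
\end{equation}
where $\m n_0$ is independent of $(\m y,\m z)$. For a target distortion matrix $\m D$, we set
\begin{equation}
\Sig_1=\Sig_{\m x|\m z}-\Sig_{\m x|\m{yz}},\qquad \Sig_2=\m D-\Sig_{\m x|\m{yz}}.
\end{equation}
We assume that $\Sig_1$, $\Sig_2$ and the covariance matrix of $(\m y,\m z)$ are positive definite. The cases $\m y=\m x$ and absent $\m z$ are allowed.

Each of $\m x$ and $\m y$ is divided into $T$ consecutive nonempty blocks, one for each stage. We denote block $t$ of a vector $\m a$ by $\m a_t$, and its first $t$ blocks by $\m a^t$. The principal submatrix of $\m A$ on the first $t$ blocks is $\m A_{[t]}$. The determinant is $|\m A|$, the spectral norm is $\|\m A\|$, and $\oplus$ forms block diagonal matrices. Cholesky factors are lower triangular with positive diagonal. Logarithms are natural, and $\langle k\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}k(\theta)\,d\theta$.

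At stage $t$, the encoder has seen $\m y^t$ and produces $\m u_t$. The decoder must then output $\hat{\m x}_t$. The causal rate-distortion function (RDF) is
\begin{equation}\label{def}
R_c(\m D)=\inf I(\m y;\m u|\m z)\quad\text{subject to}\quad
E\big[(\m x-\hat{\m x})(\m x-\hat{\m x})^\top\big]\preceq\m D.
\end{equation}
The infimum is over all $\m u$ and $\hat{\m x}$ such that, for every $t$, the Markov chain $\m u^t\leftrightarrow\m y^t\leftrightarrow(\m x,\m y,\m z)$ holds and $\hat{\m x}_t$ is a function of $(\m u^t,\m z)$. With a single stage, this is the RDF $R(\m D)$ of \cite{Zahedi}. Like that paper, we work with the information quantity. Our lower bounds also apply directly to block codes (Section \ref{secdet}).

Throughout, we assume that $\m C$ is block lower triangular, so that $E[\m x_t|\m y,\m z]$ depends on $\m y$ only through $\m y^t$. Without this assumption, targets close to $\Sig_{\m x|\m{yz}}$ cannot be met causally at any rate. We call the source \emph{invertible} if, in addition, the diagonal blocks of $\m C$ are square and nonsingular. Any source with $\m y=\m x$ is invertible.

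\subsection{Applications}
The problem in \cite{Zahedi} was motivated by wireless acoustic sensor networks. If a vector is a frame of audio samples, then $\m D$ prescribes how the error may be distributed over time and frequency within the frame. The scheme of \cite{Zahedi} multiplies the frame by a full matrix, so each hop adds a frame of delay. The difference $R_c(\m D)-R(\m D)$ is the rate needed to remove this delay. The same question arises for video, where a block is a picture and $\m D$ controls the correlation of the errors across pictures.

\subsection{Related Work}
Zahedi \emph{et al.} \cite{Zahedi} gave a lower and an upper bound on $R(\m D)$, extending the work of Tian and Chen \cite{Tian} on the mean-squared error. They later showed that the upper bound is exact \cite{Zahedi2}. To state the result, let $\m L$ be the Cholesky factor of $\Sig_1$, and define
\begin{equation}\label{M}
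\m M=\m L^{-1}\Sig_2\m L^{-\top}.
\end{equation}
Let $\m M^-$ be obtained from $\m M$ by replacing each eigenvalue $\mu$ with $\min(\mu,1)$. Then
\begin{equation}\label{R}
R(\m D)=-\tfrac12\log|\m M^-|.
\end{equation}
The rate of the scheme in \cite{Zahedi} therefore cannot be improved. Our question is how far its delay can be.

Causal RDFs go back to Gorbunov and Pinsker \cite{Gorbunov}. Without side information, quantities of this form give the minimum sum-rate of sequential coding of many independent copies \cite{Viswanathan,Ma}. For Gauss--Markov sources, a determinant maximization formula is given in \cite{Tanaka}, and matrix constraints are studied in \cite{Stavrou}. The constraints in those works act on errors at single time instants or on time averages, whereas (\ref{def}) also restricts the correlation between errors at different times.

For stationary Gaussian sources and the mean-squared error, causality costs at most half a bit of mutual information per sample \cite{Zamir}. Derpich and \O stergaard \cite{Derpich} refined this with bounds that depend on the source spectrum. The half-bit argument uses an additive noise test channel, and it carries over to (\ref{def}):
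\begin{equation}\label{half}
R_c(\m D)\le R(\m D)+\tfrac n2\log2.
\end{equation}

In this paper, we replace the half bit in (\ref{half}) by the smallest possible function of the rate per dimension. We also find the exact worst-case value of $R_c(\m D)/R(\m D)$ for each number of stages. To our knowledge, neither was known. The optimal function turns out to be the RDF for source-uncorrelated distortions of \cite{Goodwin}, evaluated for a first-order autoregressive process.

Section II collects the matrix results that we use. Section III contains the main theorems and their proofs. Section IV treats extreme rates, look-ahead and the mean-squared error, and Section V concludes.

\section{Triangular Matrices and Contractions}
The three theorems in this section are known. The first is the finite-dimensional case of Arveson's distance formula \cite{Arveson}, a standard tool in $H^\infty$ control. The real version follows from the complex one by taking real parts.

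\begin{theorem}\label{arv}
Let $\m X$ be a real matrix with $T$ row blocks and $T+1$ column blocks. Let $\m X^{(t)}$ be its submatrix on row blocks $1,\dots,t$ and column blocks $t+1,\dots,T+1$. There is a real matrix $\m Y$, whose block $(s,t)$ is zero whenever $t>s$, such that $\|\m X-\m Y\|=\max_{1\le t\le T}\|\m X^{(t)}\|$.
\end{theorem}

Let $\mathcal A$ be the set of power series with real coefficients and radius of convergence greater than one. The next theorem is a form of von Neumann's inequality.

\begin{theorem}\label{vn}
Let $\Del$ be a real square matrix with $\|\Del\|\le1$. If $a,b\in\mathcal A$ satisfy $|a|^2+|b|^2=1$ on the unit circle, then
\[
a(\Del)a(\Del)^\top+b(\Del)b(\Del)^\top\preceq\m I.
\]
\end{theorem}

Indeed, Sz.-Nagy's dilation theorem \cite[Ch.~1]{Paulsen} gives an isometry $J$ and a unitary operator $U$ with $\Del^k=J^*U^kJ$ for all $k\ge0$. Since $JJ^*\preceq I$, the left side is at most $J^*[a(U)a(U)^*+b(U)b(U)^*]J=\m I$.

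Let $\operatorname{tril}(\m B)$ be $\m B$ with the entries above the diagonal set to zero, and define
\begin{equation}\label{kappa}
\kappa_T=\max\{\|\operatorname{tril}(\m B)\|:\ \m B\in\mathbb R^{T\times T},\ \|\m B\|\le1\}.
\end{equation}
It is known that $\kappa_2^2=4/3$ and $\kappa_T\sim(\log T)/\pi$ \cite{Angelos}. More precisely, $\kappa_T-(\log T)/\pi$ lies between $0.701-o(1)$ and $0.846+o(1)$ \cite{Henzinger}. The factorization theorem for Schur multipliers (\cite[Ch.~8]{Paulsen}; see \cite{Lee} for real matrices) gives the following description.

\begin{theorem}\label{haag}
The number $\kappa_T$ is the least $\kappa$ for which there are real vectors $\bs\alpha_s,\bs\beta_t$, $1\le s,t\le T$, with $\|\bs\alpha_s\|\le1$ and $\|\bs\beta_t\|\le\kappa$, such that $\bs\alpha_s^\top\bs\beta_t$ equals $1$ for $t\le s$ and $0$ otherwise.
\end{theorem}

Let $\m 1_s\in\mathbb R^T$ have ones in its first $s$ positions and zeros elsewhere. Let $\mathcal S$ be the convex set of symmetric matrices $\m S$ with $\m S\succeq\m 1_s\m 1_s^\top$ for all $s$. The Gram matrix of the vectors $\bs\beta_t$ belongs to $\mathcal S$. Conversely, if $\m S\in\mathcal S$, then $\m 1_s=\m S^{1/2}\bs\alpha_s$ with $\|\bs\alpha_s\|\le1$, and the columns of $\m S^{1/2}$ can serve as the $\bs\beta_t$. Hence
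\begin{equation}\label{gram}
\kappa_T^2=\min_{\m S\in\mathcal S}\max_tS_{tt}=\max_{\m p}\inf_{\m S\in\mathcal S}\sum_tp_tS_{tt}.
\end{equation}
Here $\m p$ ranges over probability vectors, and the last step is the minimax theorem.

\section{Main Results}
We begin with a formula for the causal RDF. For $t=0,\dots,T$, define the $n\times n$ matrix $\m M_t=\m M_{[t]}\oplus\m I$. Thus $\m M_0=\m I$ and $\m M_T=\m M$.

\begin{theorem}\label{thdet}
We have
\begin{equation}\label{maxdet}
R_c(\m D)\le\min\big\{-\tfrac12\log|\m K|:\ \m 0\prec\m K\preceq\m M_t,\ t=0,\dots,T\big\},
\end{equation}
with equality if the source is invertible.
\end{theorem}

Keeping only $t=0$ and $t=T$ in (\ref{maxdet}) gives (\ref{R}). The intermediate constraints account for the whole cost of causality.

To bound this cost, fix $r>0$ and define
\begin{equation}\label{Ph}
P_r(\theta)=\sum_{j\in\mathbb Z}e^{-r|j|}e^{ij\theta}=\frac{1-e^{-2r}}{|1-e^{-r+i\theta}|^2},\qquad
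h(\theta)=\frac{\sqrt{1+4\lambda P_r(\theta)}-1}{2},
\end{equation}
where $\lambda>0$ is the unique number for which $\langle h\rangle=1$. Put $g(0)=0$ and
\begin{equation}\label{g}
g(r)=\Big\langle\frac{P_r}2\log\Big(1+\frac1h\Big)\Big\rangle .
\end{equation}
Since $h(h+1)=\lambda P_r$, the value $h(\theta)$ is the minimizer of the strictly convex function
\begin{equation}\label{lagr}
k\mapsto\frac{P_r(\theta)}2\log\Big(1+\frac1k\Big)+\frac k{2\lambda},\qquad k>0.
\end{equation}
In particular, $h$ minimizes (\ref{g}) among positive functions with mean one.

\begin{theorem}\label{thadd}
For every $\m D$ and every number of stages,
\begin{equation}\label{addup}
R_c(\m D)\le R(\m D)+n\,g\big(R(\m D)/n\big).
\end{equation}
Conversely, let the source be invertible with $T=n$, and let $r>0$. There is a $\m D$ with $\Sig_{\m x|\m{yz}}\prec\m D\preceq\Sig_{\m x|\m z}$ and $R(\m D)=nr$ such that
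\begin{equation}\label{addlow}
R_c(\m D)\ge R(\m D)+n\,g(r)-\frac12\log\frac2{1-e^{-2r}}.
\end{equation}
Thus $g(r)$ is exactly the supremum of the loss per dimension over all dimensions, sources and constraints with $R(\m D)/n=r$.
\end{theorem}

\begin{theorem}\label{thmul}
With $T$ stages of arbitrary dimensions, every $\m D$ satisfies
\begin{equation}\label{mulup}
R_c(\m D)\le\kappa_T^2\,R(\m D).
\end{equation}
For every invertible source, the supremum of $R_c(\m D)/R(\m D)$ over all $\m D$ with $R(\m D)>0$ equals $\kappa_T^2$.
\end{theorem}

Section \ref{secdet} proves Theorem \ref{thdet}. Section \ref{secup} proves (\ref{addup}) and (\ref{mulup}), and Section \ref{seclow} constructs the constraints that match them.

\subsection{Determinant Formula}\label{secdet}
Define $\m w=\m L^{-1}\m C(\m y-\m{\Gamma z})$. This is a standard Gaussian vector independent of $\m z$, and
\begin{equation}\label{white}
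\m x=E[\m x|\m z]+\m{Lw}+\m n_0 .
\end{equation}
We associate with $\hat{\m x}$ the vector $\hat{\m w}=\m L^{-1}(\hat{\m x}-E[\m x|\m z])$. As $\m L$ is lower triangular, $\hat{\m x}^t$ is a function of $(\m u^t,\m z)$ if and only if $\hat{\m w}^t$ is. As $\m n_0$ is independent of $(\m y,\m z,\m u)$, the constraint in (\ref{def}) is equivalent to
\begin{equation}\label{wcon}
E\big[(\m w-\hat{\m w})(\m w-\hat{\m w})^\top\big]\preceq\m M.
\end{equation}
With $\m Q=\m K^{-1}-\m I$, the program in (\ref{maxdet}) is to minimize $\frac12\log|\m I+\m Q|$ subject to
\begin{equation}\label{Qcon}
\m Q\succeq\m 0,\qquad\m Q\succeq\big((\m M_{[t]})^{-1}-\m I\big)\oplus\m 0,\quad t=1,\dots,T.
\end{equation}

A \emph{linear scheme} for $\m s\sim\mathcal N(\m 0,\Sig)$ is a reconstruction $\hat{\m s}=\m{Ws}+\bs\nu$, where $\m W$ is block lower triangular and $\bs\nu$ is independent zero-mean Gaussian noise. Let $\rho(\Sig,\Sig')$ be the infimum of $I(\m s;\hat{\m s})$ over linear schemes with error covariance at most $\Sig'$. It is unchanged if both arguments undergo the same congruence by a nonsingular lower triangular matrix.

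Given a linear scheme for $\m w$, the encoder can use $\m u=\m{WL}^{-1}\m{Cy}+\bs\nu$, which satisfies the required Markov chains. The decoder obtains $\hat{\m w}$ by subtracting $\m{WL}^{-1}\m{C\Gamma z}$, and $I(\m y;\m u|\m z)=I(\m w;\hat{\m w})$. Therefore
\begin{equation}\label{lin}
R_c(\m D)\le\rho(\m I,\m M)\le\rho(\m I,\m M^-).
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thdet}]
We first show that every $\m Q$ satisfying (\ref{Qcon}) gives
\begin{equation}\label{rhoQ}
\rho(\m I,\m M)\le\tfrac12\log|\m I+\m Q|.
\end{equation}
By adding a vanishing multiple of $\m I$, we may assume that $\m Q\succ\m 0$. Let $\m v=\m w+\bs\nu$, where $\bs\nu$ is independent Gaussian noise with covariance $\m H=\m Q^{-1}$. Then $I(\m w;\m v)=\frac12\log|\m I+\m Q|$.

The matrix $(\m H_{[t]})^{-1}$ is a Schur complement of $\m Q$. Its quadratic form is the minimum of the quadratic form of $\m Q$ over the last $T-t$ blocks. So (\ref{Qcon}) gives $(\m H_{[t]})^{-1}\succeq(\m M_{[t]})^{-1}-\m I$, that is,
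\begin{equation}\label{prefix}
\Sig_{\m w^t|\m v^t}=\big(\m I+(\m H_{[t]})^{-1}\big)^{-1}\preceq\m M_{[t]} .
\end{equation}
Inequality (\ref{prefix}) concerns a decoder that may revise its earlier outputs. We use Theorem \ref{arv} to remove the revisions.

Let $\m L_v$ and $\m L_M$ be the Cholesky factors of $\m I+\m H$ and $\m M$, and put $\bs\xi=\m L_v^{-1}\m v$. Write $\m L_M^{-1}\m w=\m X_1\bs\xi+\m X_2\bs\xi'$, where $\bs\xi'$ is standard Gaussian and independent of $\bs\xi$. Take $\m X=[\m X_1\ \m X_2]$, with $\m X_2$ as column block $T+1$. Since $\bs\xi^t$ and $\m v^t$ determine each other, (\ref{prefix}) gives
\[
\m X^{(t)}\m X^{(t)\top}=\big((\m L_M)_{[t]}\big)^{-1}\,\Sig_{\m w^t|\m v^t}\,\big((\m L_M)_{[t]}\big)^{-\top}\preceq\m I .
\]
Hence there is $\m Y=[\m Y_1\ \m 0]$, with $\m Y_1$ block lower triangular, such that $\|\m X-\m Y\|\le1$. The linear scheme $\hat{\m w}=\m L_M\m Y_1\m L_v^{-1}\m v$ has error covariance
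\[
\m L_M(\m X-\m Y)(\m X-\m Y)^\top\m L_M^\top\preceq\m M .
\]
This proves (\ref{rhoQ}), and (\ref{maxdet}) follows from (\ref{lin}).

For the converse, let the source be invertible, and take any admissible $\m u$ and $\hat{\m x}$. The pairs $(\m y^t,\m z)$ and $(\m w^t,\m z)$ determine each other. By the Markov chain, the last $T-t$ blocks of $\m w$ are then independent of $(\m w^t,\m u^t,\m z)$. Let $\m K_t$ be the error covariance of $E[\m w|\m u^t,\m z]$, with $\m K_0=\m I$. This independence, (\ref{wcon}), and the optimality of the conditional mean give
\[
\m K_T\preceq\m K_t=(\m K_t)_{[t]}\oplus\m I\preceq\m M_t .
\]
Finally, $I(\m y;\m u|\m z)\ge I(\m w;\m u,\m z)\ge-\frac12\log|\m K_T|$ by the Gaussian maximum entropy bound.
\end{IEEEproof}

The converse also applies to a code that processes many independent copies together at each stage. Average each $\m K_t$ over the copies and use the concavity of $\log|\cdot|$.

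\subsection{Upper Bounds}\label{secup}
Both bounds are trivial when $R(\m D)=0$, so we assume $R(\m D)>0$. For the first bound, we design scalar causal filters and substitute the Cholesky factor of $\m M^-$ for the unit delay.

\begin{IEEEproof}[Proof of (\ref{addup})]
Let $\Del$ be the Cholesky factor of $\m M^-$. Then $\|\Del\|\le1$, so the diagonal entries of $\Del$ are $e^{-r_1},\dots,e^{-r_n}$ with $r_j\ge0$. By (\ref{R}), $\sum_jr_j=R(\m D)$. Put $r=R(\m D)/n$, and take $h$ from (\ref{Ph}).

For a real, even, real-analytic function $k(\theta)=\sum_jk_je^{ij\theta}$, define
\[
\mathcal H[k](\zeta)=k_0+2\sum_{j\ge1}k_j\zeta^j .
\]
This function belongs to $\mathcal A$, its real part on the unit circle is $k$, and $\mathcal H[k](e^{-\tau})=\langle P_\tau k\rangle$ for $\tau>0$. Since $h$ is positive, even and real-analytic, we can set
\[
f=\tfrac12\big(1+\mathcal H[h]\big),\qquad
\phi=\exp\big(\tfrac12\mathcal H[\log h]\big),\qquad
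\psi=\exp\big(\tfrac12\mathcal H[\log(1+h)]\big).
\]
We have $f(0)=1$ because $\langle h\rangle=1$. Also, $\operatorname{Re}f>\frac12$ on the closed unit disc. On the circle,
\begin{equation}\label{circle}
|\phi|^2=h,\qquad|\psi|^2=1+h,\qquad|f|^2-|f-1|^2=h.
\end{equation}

Let $\bs\xi$ be a standard Gaussian vector independent of $\m w$. Our scheme is
\begin{equation}\label{scheme}
\m v=\m w+\Del\phi(\Del)\bs\xi,\qquad\hat{\m w}=f(\Del)^{-1}\m v .
\end{equation}
It is a linear scheme, since $f(\Del)$ is lower triangular.

\emph{Distortion.} The functions $a=(f-1)/(\zeta f)$ and $b=\phi/f$ belong to $\mathcal A$. By (\ref{circle}), they satisfy $|a|^2+|b|^2=1$ on the circle. The error is
\[
\m w-\hat{\m w}=\Del\big(a(\Del)\m w-b(\Del)\bs\xi\big).
\]
By Theorem \ref{vn}, its covariance is at most $\Del\Del^\top=\m M^-$.

\emph{Rate.} Theorem \ref{vn}, applied to $1/\psi$ and $\zeta\phi/\psi$, gives $\Sig_{\m v}\preceq\psi(\Del)\psi(\Del)^\top$. Put $\ell=\frac12\log(1+1/h)$ and $F(\tau)=\mathcal H[\ell](e^{-\tau})$ for $\tau\ge0$. Functions of $\Del$ are triangular, so their determinants are products over the diagonal. Thus
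\begin{equation}\label{rate}
I(\m w;\m v)\le\sum_{j=1}^n\log\frac{\psi(e^{-r_j})}{e^{-r_j}\phi(e^{-r_j})}=R(\m D)+\sum_{j=1}^nF(r_j).
\end{equation}

\emph{Concavity.} For $\tau>0$, Parseval's identity gives
\[
F''(\tau)=2\sum_{j\ge1}j^2\ell_je^{-j\tau}=\Big\langle\frac{d\ell}{d\theta}\,\frac{dP_\tau}{d\theta}\Big\rangle .
\]
On $(0,\pi)$, the functions $P_\tau$ and $h$ decrease, so $\ell$ increases. Since $\ell$ and $P_\tau$ are even, it follows that $F''\le0$. Jensen's inequality now gives $\sum_jF(r_j)\le nF(r)=n\,g(r)$. Together with (\ref{rate}) and (\ref{lin}), this proves (\ref{addup}).
\end{IEEEproof}

For the second bound, we reduce the error covariance in many small steps.

\begin{IEEEproof}[Proof of (\ref{mulup})]
We claim that for $\m 0\prec\Sig'\preceq\Sig$,
\begin{equation}\label{step}
\rho(\Sig,\Sig')\le\frac{\kappa_T^2}2\tr\big(\Sig(\Sig')^{-1}-\m I\big).
\end{equation}
Both sides are invariant under triangular congruence, so we may take $\Sig=\m I$. Put $\m A=(\Sig')^{-1}-\m I\succeq\m 0$. Let $\m S$ attain the minimum in (\ref{gram}), and let $\m Q$ be the matrix whose block $(s,t)$ is $S_{st}$ times block $(s,t)$ of $\m A$.

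The matrices $\m S$ and $\m S-\m 1_t\m 1_t^\top$ are positive semidefinite. By the Schur product theorem, $\m Q\succeq\m 0$ and $\m Q\succeq\m A_{[t]}\oplus\m 0$. Moreover, $((\Sig')^{-1})_{[t]}\succeq(\Sig'_{[t]})^{-1}$. Thus $\m Q$ satisfies (\ref{Qcon}) with $\Sig'$ in place of $\m M$. The claim follows from (\ref{rhoQ}) and
\[
\log|\m I+\m Q|\le\tr\m Q\le\kappa_T^2\tr\m A .
\]

Next, we show that
\begin{equation}\label{sub}
\rho(\Sig,\Sig'')\le\rho(\Sig,\Sig')+\rho(\Sig',\Sig'').
\end{equation}
Take a linear scheme $\hat{\m s}$ for the pair $(\Sig,\Sig')$. By adding independent noise, which does not increase the rate, we may assume that $\m e=\m s-\hat{\m s}$ has covariance exactly $\Sig'$. Apply to $\m e$ a linear scheme $\hat{\m e}$ for $(\Sig',\Sig'')$, with fresh noise. Then $\hat{\m s}+\hat{\m e}$ is a linear scheme for $\m s$ with error $\m e-\hat{\m e}$. Its rate is at most
\[
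I(\m s;\hat{\m s})+I(\m s,\hat{\m s};\hat{\m e})=I(\m s;\hat{\m s})+I(\m e;\hat{\m e}),
\]
which proves (\ref{sub}).

Now apply (\ref{step}) and (\ref{sub}) along the decreasing sequence $(\m M^-)^{j/m}$, $j=0,\dots,m$. We obtain
\[
\rho(\m I,\m M^-)\le\frac{\kappa_T^2}2\,m\tr\big((\m M^-)^{-1/m}-\m I\big).
\]
As $m\to\infty$, the right side tends to $-\frac12\kappa_T^2\log|\m M^-|=\kappa_T^2R(\m D)$. The result follows from (\ref{lin}).
\end{IEEEproof}

\subsection{Lower Bounds}\label{seclow}
Both examples have the form $\m M=\m I-\m{aa}^\top$ with $\|\m a\|<1$. Equivalently,
\[
\m D=\Sig_{\m x|\m z}-(\m{La})(\m{La})^\top .
\]
Such a constraint asks for a rank-one improvement over the side information, and $R(\m D)=-\frac12\log(1-\|\m a\|^2)$. If we pad $\m a^t$ with zeros, then (\ref{Qcon}) becomes
\begin{equation}\label{rank1}
\m Q\succeq\frac{\m a^t(\m a^t)^\top}{1-\|\m a^t\|^2},\qquad t=1,\dots,T.
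\end{equation}
By Theorem \ref{thdet}, it is enough to bound $\frac12\log|\m I+\m Q|$ from below under (\ref{rank1}).

\begin{IEEEproof}[Proof of (\ref{addlow})]
Let $T=n$ and $\delta=e^{-r}$, and take
\begin{equation}\label{geo}
a_t=\sqrt{1-\delta^2}\;\delta^{t-1},\qquad t=1,\dots,n.
\end{equation}
Then $1-\|\m a^t\|^2=\delta^{2t}$, so $R(\m D)=nr$.

\emph{Reduction to an autoregressive source.} Let $\m B$ be the lower triangular matrix with rows $\delta^{-t}(\m a^t)^\top$. These rows are linearly independent, so (\ref{rank1}) forces $\m Q\succ\m 0$. It also says that every diagonal entry of $\m N=\m{BQ}^{-1}\m B^\top$ is at most one. Since $\m Q=\m B^\top\m N^{-1}\m B$,
\begin{equation}\label{factor}
|\m I+\m Q|=|\m B|^2\,|\m X|=\Big(\frac{1-\delta^2}{\delta^2}\Big)^n|\m X|,\qquad
\m X=\m B^{-\top}\m B^{-1}+\m N^{-1}.
\end{equation}

Let $\Om$ be the $n\times n$ matrix with entries $\delta^{|s-t|}$. It is the covariance of a unit-variance autoregressive process with spectral density $P_r$, and $|\Om|=(1-\delta^2)^{n-1}$. For $\bs\eta\in\mathbb R^n$, with $\eta_0=0$, we have
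\[
(\m B^{-1}\bs\eta)_t=\frac{\delta\eta_t-\eta_{t-1}}{\sqrt{1-\delta^2}},\qquad
\bs\eta^\top\Om^{-1}\bs\eta=\eta_n^2+\sum_{t=2}^n\frac{(\eta_{t-1}-\delta\eta_t)^2}{1-\delta^2}.
\]
The second identity comes from running the autoregression backwards in time. If $\m e$ is the last coordinate vector, these identities give $\m X+\m{ee}^\top\succeq\Om^{-1}+\m N^{-1}$. Also, $\m X\succeq\m N^{-1}$ implies $\m e^\top\m X^{-1}\m e\le N_{nn}\le1$. Hence
\[
2|\m X|\ge|\m X+\m{ee}^\top|\ge\frac{|\Om+\m N|}{|\Om|\,|\m N|}.
\]
Substitution in (\ref{factor}) yields
\begin{equation}\label{mid}
\frac12\log|\m I+\m Q|\ge nr-\frac12\log\frac2{1-\delta^2}+\frac12\log\frac{|\Om+\m N|}{|\m N|}.
\end{equation}

\emph{The last term.} We must show that the last term of (\ref{mid}) is at least $n\,g(r)$ whenever $\tr\m N\le n$. Minimizing this term under a trace constraint is the problem studied in \cite{Goodwin}. We give a direct argument that holds for every $n$.

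The term is the mutual information between a vector with law $\mathcal N(\m 0,\Om)$ and its sum with independent $\mathcal N(\m 0,\m N)$ noise. Let $\m q_1,\dots,\m q_n$ be orthonormal eigenvectors of $\Om$, with eigenvalues $\omega_j$, and put $k_j=\m q_j^\top\m N\m q_j$. In this basis the input has independent coordinates, so
\begin{equation}\label{scal}
\frac12\log\frac{|\Om+\m N|}{|\m N|}\ge\sum_j\frac12\log\Big(1+\frac{\omega_j}{k_j}\Big)\ge\sum_j\Phi(\omega_j),
\end{equation}
where, with $\lambda$ from (\ref{Ph}),
\[
\Phi(\omega)=\min_{k>0}\Big[\frac12\log\Big(1+\frac\omega k\Big)+\frac{k-1}{2\lambda}\Big].
\]
The second inequality in (\ref{scal}) uses $\sum_jk_j\le n$.

The function $\Phi$ is a minimum of concave functions, so it is concave. Put $\pi_j(\theta)=|\sum_t(\m q_j)_te^{it\theta}|^2$. Then $\langle\pi_j\rangle=1$, $\sum_j\pi_j(\theta)=n$ and $\omega_j=\langle P_r\pi_j\rangle$. By Jensen's inequality,
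\begin{equation}\label{jen}
\sum_j\Phi(\omega_j)\ge\sum_j\langle\Phi(P_r)\,\pi_j\rangle=n\langle\Phi(P_r)\rangle .
\end{equation}

It remains to identify $\langle\Phi(P_r)\rangle$. The map $\sigma(\zeta)=(\delta-\zeta)/(1-\delta\zeta)$ is an involution of the unit circle, and $|\sigma'|=P_r$ there. By the chain rule, $P_r\circ\sigma=1/P_r$. Changing variables by $\sigma$, and then rescaling $k$ by $P_r$, we obtain
\[
\langle\Phi(P_r)\rangle=\langle P_r\,\Phi(1/P_r)\rangle
=\Big\langle\min_{k>0}\Big[\frac{P_r}2\log\Big(1+\frac1k\Big)+\frac{k-P_r}{2\lambda}\Big]\Big\rangle .
\]
By (\ref{lagr}), the minimum is attained at $k=h(\theta)$. Since $\langle h\rangle=\langle P_r\rangle=1$, the right side equals $g(r)$. Now (\ref{addlow}) follows from (\ref{mid})--(\ref{jen}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of the sharpness in Theorem \ref{thmul}]
Fix $\gamma\in(0,1)$. Mix a maximizer in (\ref{gram}) with the uniform distribution, giving the latter weight $\gamma$. This yields a probability vector $\m p$ with positive entries such that $\sum_tp_tS_{tt}\ge(1-\gamma)\kappa_T^2$ for all $\m S\in\mathcal S$.

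For $\epsilon\in(0,1)$, let $\m a$ have the entry $\sqrt{\epsilon p_t}$ in the first position of block $t$, for each $t$, and zeros elsewhere. Suppose that $\m Q$ satisfies (\ref{rank1}), and let $\m Q'$ be its principal submatrix on these $T$ positions. Then the matrix with entries $Q'_{st}/(\epsilon\sqrt{p_sp_t})$ belongs to $\mathcal S$. Therefore
\[
|\m I+\m Q|\ge1+\tr\m Q'\ge1+\epsilon(1-\gamma)\kappa_T^2 .
\]
Since $R(\m D)=-\frac12\log(1-\epsilon)$, it follows that
\[
\frac{R_c(\m D)}{R(\m D)}\ge\frac{\log\big(1+\epsilon(1-\gamma)\kappa_T^2\big)}{-\log(1-\epsilon)}.
\]
Let $\epsilon\to0$, and then $\gamma\to0$.
\end{IEEEproof}

\section{Special Cases}
We first compare Theorem \ref{thadd} with (\ref{half}). The new bound is strictly better at every rate, but no constant below half a bit per dimension holds at all rates.

\begin{corollary}
We have $g(r)<\frac12\log2$ for all $r$, and $g(r)\to\frac12\log2$ as $r\to\infty$. As $r\to0$,
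\[
g(r)=(1+o(1))\,\frac r{\pi^2}\log^2\frac1r .
\]
\end{corollary}

\begin{IEEEproof}
Replacing $h$ in (\ref{g}) by the constant $1$ gives $\frac12\log2$. The minimizer is unique and is not constant, so the first inequality is strict. By Jensen's inequality, $g(r)\ge(\min_\theta P_r)\frac12\log2$, and $\min_\theta P_r\to1$ as $r\to\infty$.

Put $c_r=\langle\sqrt{P_r}\rangle$. From $|1-e^{-r+i\theta}|^2=(1-e^{-r})^2+4e^{-r}\sin^2(\theta/2)$, we get $c_r\sim\pi^{-1}\sqrt{2r}\log(1/r)$ as $r\to0$. Replacing $h$ by $\sqrt{P_r}/c_r$ and using $\log(1+x)\le x$ gives $g(r)\le c_r^2/2$.

For the other direction, let $\chi$ be the indicator of $|\theta|\le\epsilon\pi$, where $0<\epsilon<1$. The inequality $\log(1+1/h)\ge1/(1+h)$ and the Cauchy--Schwarz inequality give
\[
2g(r)\ge\frac{\langle\chi\sqrt{P_r}\rangle^2}{\langle\chi(1+h)\rangle}\ge\frac{\big(c_r-O_\epsilon(\sqrt r)\big)^2}{1+\epsilon}.
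\]
Let $r\to0$, and then $\epsilon\to0$.
\end{IEEEproof}

Next, let $T=n$ and allow a look-ahead of $d$ samples, so that $\hat x_t$ may depend on $(\m u^{\min(t+d,n)},\m z)$. At a fixed rate per dimension, the worst-case loss persists as long as $d=o(n)$.

\begin{corollary}
Let the source be invertible with $T=n=m(d+1)$, and let $r>0$. There is a $\m D$ with $R(\m D)=nr$ for which every scheme with look-ahead $d$ satisfies
\[
I(\m y;\m u|\m z)\ge nr+n\,g(r)-\frac{d+1}2\log\frac2{1-e^{-2r}}.
\]
\end{corollary}

\begin{IEEEproof}
Take $\m M=(\m I_m-\m{aa}^\top)\otimes\m I_{d+1}$, with $\m a\in\mathbb R^m$ as in (\ref{geo}). For $j=1,\dots,d+1$, let $\m w^{(j)}=(w_j,w_{j+d+1},\dots)$. The constraint bounds the error covariance of each $\m w^{(j)}$ by $\m I_m-\m{aa}^\top$. Each entry of $\m w^{(j)}$ is reconstructed before its next entry is observed. The converse argument of Theorem \ref{thdet} therefore applies to $\m w^{(j)}$. It shows that $I(\m w^{(j)};\m u,\m z)$ is at least the right side of (\ref{addlow}) in dimension $m$. The vectors $\m w^{(j)}$ are independent, so these $d+1$ quantities sum to at most $I(\m w;\m u,\m z)\le I(\m y;\m u|\m z)$.
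\end{IEEEproof}

Finally, replace the matrix constraint by $E\|\m x-\hat{\m x}\|^2\le nD$, where $nD>\tr\Sig_{\m x|\m{yz}}$. Denote the resulting RDFs by $R^{\rm mse}(D)$ and $R_c^{\rm mse}(D)$.

\begin{corollary}
The bounds (\ref{addup}) and (\ref{mulup}) hold with $R_c^{\rm mse}$ and $R^{\rm mse}$ in place of $R_c$ and $R$. The supremum of $R_c^{\rm mse}(D)/R^{\rm mse}(D)$ over sources and distortion levels with $R^{\rm mse}(D)>0$ is $\kappa_T^2$. This remains true if we require $\m y=\m x$, $n=T$ and no side information.
\end{corollary}

\begin{IEEEproof}
Reverse water-filling gives a matrix $\m D^*\succ\Sig_{\m x|\m{yz}}$ with $\tr\m D^*\le nD$ and $R(\m D^*)=R^{\rm mse}(D)$ \cite{Tian,Zahedi2}. Since $R_c^{\rm mse}(D)\le R_c(\m D^*)$, the upper bounds follow.

For the lower bound, choose a $T\times T$ matrix $\m B$ with $\|\m B\|\le1$ and nonzero diagonal entries, such that $\m F=\operatorname{tril}(\m B)$ has norm arbitrarily close to $\kappa_T$. Let $\m x=\m y=\m{Fw}$, with $\m w$ standard Gaussian. In any causal scheme, $\hat x_t$ is independent of $w_s$ for $s>t$. Hence $E[\m x^\top\hat{\m x}]=E[(\m{Bw})^\top\hat{\m x}]$. If $\m K$ is the error covariance of $E[\m w|\m u]$, then
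\begin{align*}
E\|\m x\|^2-E\|\m x-\hat{\m x}\|^2
&=2E\big[(\m BE[\m w|\m u])^\top\hat{\m x}\big]-E\|\hat{\m x}\|^2\\
&\le E\|\m BE[\m w|\m u]\|^2\le\tr(\m I-\m K)\le-\log|\m K|\le2I(\m y;\m u).
\end{align*}
Reducing the total squared error by $\epsilon$ thus needs a causal rate of at least $\epsilon/2$. A noncausal encoder can describe only the principal component, at rate $-\frac12\log(1-\epsilon/\|\m F\|^2)$. The ratio of these two rates tends to $\|\m F\|^2$ as $\epsilon\to0$.
\end{IEEEproof}

For example, with two stages causality increases the rate by at most one third, under either type of constraint and in any dimension. The fraction one third cannot be reduced.

\section{Conclusions}
We studied causal coding in the model of \cite{Zahedi}, for a block lower triangular regression matrix and side information available from the start. At noncausal rate $r$ per dimension, the worst-case loss per dimension is exactly $g(r)$. With $T$ stages, the worst-case ratio of the rates is exactly $\kappa_T^2$. Both are approached by constraints that ask only for a rank-one improvement over the side information. Two questions remain open. For fixed $n$, Theorem \ref{thadd} determines the worst total loss only up to the last term of (\ref{addlow}). For the mean-squared error, we have shown that $g$ bounds the loss per dimension, but we have not found the best such function.

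\begin{thebibliography}{99}

\bibitem{Zahedi}
A. Zahedi, J. \O stergaard, S. H. Jensen, P. Naylor, and S. Bech, \emph{Distributed remote vector Gaussian source coding with covariance distortion constraints}, IEEE International Symposium on Information Theory, 2014. arXiv:1401.6136.

\bibitem{Tian}
C. Tian and J. Chen, \emph{Remote vector Gaussian source coding with decoder side information under mutual information and distortion constraints}, IEEE Transactions on Information Theory, vol. 55, no. 10, 2009.

\bibitem{Zahedi2}
A. Zahedi, J. \O stergaard, S. H. Jensen, P. A. Naylor, and S. Bech, \emph{Source coding in networks with covariance distortion constraints}, IEEE Transactions on Signal Processing, vol. 64, 2016. arXiv:1504.01090.

\bibitem{Gorbunov}
A. K. Gorbunov and M. S. Pinsker, \emph{Nonanticipatory and prognostic epsilon entropies and message generation rates}, Problems of Information Transmission, vol. 9, 1973.

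\bibitem{Viswanathan}
H. Viswanathan and T. Berger, \emph{Sequential coding of correlated sources}, IEEE Transactions on Information Theory, vol. 46, 2000.

\bibitem{Ma}
N. Ma and P. Ishwar, \emph{On delayed sequential coding of correlated sources}, IEEE Transactions on Information Theory, vol. 57, 2011. arXiv:cs/0701197.

\bibitem{Tanaka}
T. Tanaka, K.-K. K. Kim, P. A. Parrilo, and S. K. Mitter, \emph{Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs}, IEEE Transactions on Automatic Control, vol. 62, 2017. arXiv:1411.7632.

\bibitem{Stavrou}
P. A. Stavrou, J. \O stergaard, and M. Skoglund, \emph{Bounds on the sum-rate of MIMO causal source coding systems with memory under spatio-temporal distortion constraints}, Entropy, vol. 22, no. 8, article 842, 2020.

\bibitem{Zamir}
R. Zamir, Y. Kochman, and U. Erez, \emph{Achieving the Gaussian rate-distortion function by prediction}, IEEE Transactions on Information Theory, vol. 54, 2008.

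\bibitem{Derpich}
M. S. Derpich and J. \O stergaard, \emph{Improved upper bounds to the causal quadratic rate-distortion function for Gaussian stationary sources}, IEEE Transactions on Information Theory, vol. 58, 2012. arXiv:1001.4181.

\bibitem{Goodwin}
M. S. Derpich, J. \O stergaard, and G. C. Goodwin, \emph{The quadratic Gaussian rate-distortion function for source uncorrelated distortions}, IEEE Data Compression Conference, 2008.

\bibitem{Arveson}
W. Arveson, \emph{Interpolation problems in nest algebras}, Journal of Functional Analysis, vol. 20, 1975.

\bibitem{Paulsen}
V. Paulsen, \emph{Completely Bounded Maps and Operator Algebras}, Cambridge University Press, 2002.

\bibitem{Angelos}
J. R. Angelos, C. C. Cowen, and S. K. Narayan, \emph{Triangular truncation and finding the norm of a Hadamard multiplier}, Linear Algebra and its Applications, vol. 170, 1992.

\bibitem{Henzinger}
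M. Henzinger, N. P. Kalinin, and J. Upadhyay, \emph{Normalized square root: sharper matrix factorization bounds for differentially private continual counting}, 2025. arXiv:2509.14334.

\bibitem{Lee}
T. Lee, A. Shraibman, and R. \v Spalek, \emph{A direct product theorem for discrepancy}, IEEE Conference on Computational Complexity, 2008.

\end{thebibliography}
\end{document}
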